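\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\first}{\operatorname{first}}
\newcommand{\cR}{\mathcal R}

\title{A Quick Check: Constant-Factor Audits of\\ Proportional Clustering on Graphs in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selection of $k$ centers for $n$ datapoints is proportional if every compact group of $\ell n/k$ datapoints has $\ell$ centers nearby. He, Vollen, and Elkind formalized this requirement as mPJR+. They showed how to audit it, up to a factor of $3$ in distance, in time $O(mn\log n+mnk)$, where $m$ is the number of candidate centers. If every datapoint is a candidate, this bound is between quadratic and cubic, so checking a clustering can cost much more than computing it.

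We show that a constant-factor audit takes only near-linear time when the metric is given by an undirected graph with polynomially bounded integer lengths. Our randomized algorithm approximates, within a factor of $11+\eps$, the least $\gamma$ for which a given selection satisfies $\gamma$-mPJR+. It does so for every $k$, reports a separate estimate for each unselected candidate, and does not relax the quota $n/k$. We also determine the approximation threshold for subquadratic audits on such graphs. On inputs of size $s$, a factor of $3+\eps$ is achievable in randomized time $O(s^{3/2+\delta})$ for all fixed $\eps,\delta>0$, whereas any factor below $3$ requires time $s^{2-o(1)}$ under the Orthogonal Vectors conjecture. For Euclidean data of any dimension $p$ and polynomial aspect ratio, we obtain a factor of $O(1/\delta)$ in time $O(p(n+m)^{1+\delta})$.
\end{abstract}

\section{Introduction}

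Clustering objectives such as $k$-means and $k$-median can leave a large, compact part of the data with very few centers. Proportionality axioms rule this out. They fix a \emph{quota} $q=n/k$ and entitle any $\ell q$ datapoints that lie close together to $\ell$ centers at a comparable distance \citep{aziz2024,kellerhals2024}.

He, Vollen, and Elkind \citep{he2026} observed that such axioms are useful even to someone who intends to keep using $k$-means, provided that its output can be \emph{audited}. They introduced the axiom mPJR+, which can always be satisfied and can be verified in polynomial time, and they sought a check that is fast enough for large datasets. Their answer inspects one \emph{default coalition} for each unselected candidate and each level $\ell$. It loses a factor of $3$ in distance and runs in time $O(mn\log n+mnk)$.

This check reads the distance from every datapoint to every candidate. Large datasets, however, are usually given as sparse networks or as lists of vectors, and their candidate sets are often as large as the data. On a sparse network, a constant-factor $k$-median solution can be computed in near-linear time \citep{thorup2005}. The audit is then the slowest step by a wide margin.

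The standard way to avoid quadratic time is to estimate the sizes of groups by sampling or sketching. This relaxes the quota, and a relaxed quota can hide an arbitrarily bad violation. Consider $k\ge2$ blocks of $q$ co-located datapoints, at unit distance from each other, with two candidates at each block. Give one block no center, one block two centers, and every other block one. A group that is entitled to a center at distance $0$ gets none. Yet no group has a complaint under the quota $(1+\eps)q$, for any $\eps>0$. A single datapoint can thus decide the outcome of an audit, and the exact sizes of all balls in a sparse graph are believed to take quadratic time to compute \citep{roditty2013}.

We show that an audit with the exact quota is nevertheless possible in near-linear time.

\subsection{Our Contributions}

Let $\gamma(X)$ be the least $\gamma\ge1$ for which the selection $X$ satisfies $\gamma$-mPJR+. Default coalitions determine $\gamma(X)$ within a factor of $3$. We study how quickly $\gamma(X)$ can be approximated when the metric is given by an undirected graph with polynomially bounded integer lengths. We write $s$ for the total number of edges, datapoints, and candidates. All results use the exact quota.

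Our main result is a randomized $(11+\eps)$-approximation in time $\tO(s)$, for every $k$ and every candidate set (Theorem~\ref{thm:main}). Within this time, the algorithm estimates the worst violation at \emph{each} unselected candidate, so it also shows where representation is lacking. To our knowledge, no earlier audit of mPJR+ achieves any finite factor on sparse graphs in subquadratic time.

The algorithm rests on one observation. Rough estimates settle the case of a candidate unless the numbers of datapoints and of centers around it both stay within constant factors over a range of radii. The default coalitions of the remaining candidates can be merged into groups whose neighborhoods overlap very little. These groups can then be counted exactly.

Next, we determine what is achievable in subquadratic time. Under the Orthogonal Vectors conjecture, no factor below $3$ is (Theorem~\ref{thm:hard}). Every factor above $3$ is achievable, in randomized time $O(s^{1+\delta}\min\{k,\sqrt n\})$ for any fixed $\delta>0$ (Theorem~\ref{thm:three}). Thus the guarantee of default coalitions can be matched, up to $\eps$, without computing most of the distances, and subquadratic time allows no better.

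Finally, our main result extends to Euclidean data with polynomial aspect ratio. In dimension $p$, it gives a factor of $O(1/\delta)$ in time $O(p(n+m)^{1+\delta})$ (Corollary~\ref{cor:euclid}).

\subsection{Related Work}

\paragraph{Proportionality in clustering.}
Chen et al.\ \citep{chen2019} introduced proportional fairness, which protects groups that deserve one center. Aziz et al.\ \citep{aziz2024} gave guarantees to groups that deserve several. Kellerhals and Peters \citep{kellerhals2024} derived such axioms from approval voting by considering every approval radius. The axiom mPJR+ arises in this way from PJR+, which is due to Brill and Peters \citep{brill2023}.

\paragraph{Verification.}
The closest work is \citep{he2026}, whose axiom and default coalitions we use. Chen et al.\ \citep{chen2019} audit proportional fairness from a sample, at the cost of a relaxed quota. Ebadian and Micha \citep{ebadian2025} give a polynomial-time approximate audit for a notion of the core. Springham \citep{springham2026} reduces PJR+ verification to one minimum cut per candidate, for a total time of $m(nk)^{1+o(1)}$. Section~\ref{sec:three} uses this cut formulation, but applies it to few candidates and never lists the approval sets.

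\paragraph{Algorithmic techniques.}
We use Cohen's neighborhood sketches \citep{cohen1997}. Grouping sets by their first element in a random order is the min-hash idea \citep{broder1997,cohen1997}. The distinction between balls that grow and balls that do not is familiar from sparse partitions \citep{awerbuch1990}. Exact counts over ranges with approximate boundaries were studied in fixed dimension by Arya and Mount \citep{arya2000}; Proposition~\ref{prop:count} is a counterpart for general graphs. The split into small and large coalitions in Section~\ref{sec:three} follows algorithms for approximating the diameter \citep{aingworth1999,roditty2013}.

\section{Preliminaries}

Let $G=(V,E)$ be a connected undirected graph with shortest-path distance $d$. An instance consists of a set $N$ of $n$ \emph{agents} (the datapoints), a set $M$ of $m$ \emph{candidates}, and a \emph{center selection} $X\subseteq M$ of size $k$, where $1\le k\le n$. Each agent and each candidate is located at a vertex, and several may share one. The \emph{size} of the instance is $s=|E|+n+m$, and its quota is $q=n/k$. Throughout, edge lengths are positive integers bounded by a fixed polynomial in $s$.

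We call the candidates in $M\setminus X$ \emph{anchors}, and the nonempty subsets of $N$ \emph{coalitions}. The closed ball $B(v,r)$ contains all vertices, agents, and candidates within distance $r$ of $v$. For a set $C$, let $B(C,r)=\bigcup_{v\in C}B(v,r)$.

The notation $\tO$ hides factors polylogarithmic in $s$. ``With high probability'' means with probability at least $1-s^{-K}$, for any desired constant $K$. The parameters $\eps,\delta\in(0,1)$ are fixed rationals.

\paragraph{Proportionality.}
For an anchor $c$ and a coalition $S$, let $r(c,S)=\max_{i\in S}d(i,c)$.

\begin{definition}[$\gamma$-mPJR+ \citep{he2026}]\label{def:axiom}
For $\gamma\ge1$, a pair $(c,S)$ of an anchor and a coalition is a \emph{$\gamma$-violation} if
\[
|S|\ \ge\ q\,\bigl(|X\cap B(S,\gamma\cdot r(c,S))|+1\bigr).
\]
The selection $X$ satisfies \emph{$\gamma$-mPJR+} if there is no $\gamma$-violation. The case $\gamma=1$ is called \emph{mPJR+}.
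\end{definition}

The displayed inequality holds exactly when some $\ell\in[k]$ has $|S|\ge\ell q$ and $|X\cap B(S,\gamma\cdot r(c,S))|<\ell$, which is the form used in \citep{he2026}.

\begin{definition}[Proportionality ratio]
For an anchor $c$, let $\gamma(c)$ be the least $\gamma\ge1$ such that no $\gamma$-violation involves $c$, or $\infty$ if there is no such $\gamma$. Let $\gamma(X)=\max_c\gamma(c)$, or $1$ if there are no anchors. An \emph{$F$-approximation} of a value $\gamma$ is a value in $[\gamma,F\gamma]$.
\end{definition}

We write
\[
a(v,r)=|N\cap B(v,r)|,\qquad x(v,r)=|X\cap B(v,r)|,\qquad y(v,r)=q\,(x(v,r)+1).
\]
Thus $y(v,r)$ is the size at which a coalition deserves more centers than $B(v,r)$ contains. The next lemma is a variant of the triangle-inequality argument for default coalitions in \citep{he2026}.

\begin{lemma}\label{lem:ball}
Let $c$ be an anchor, and let $\alpha,\gamma\ge1$.
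\begin{enumerate}
\item[(a)] If $a(c,r)\ge y(c,(\alpha+1)r)$ for some $r\ge0$, then $\gamma(c)>\alpha$.
\item[(b)] If $(c,S)$ is a $\gamma$-violation and $r_0=r(c,S)$, then $a(c,r_0)\ge|S|\ge y(c,(\gamma-1)r_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $S=N\cap B(c,r)$. Then $B(S,\alpha\cdot r(c,S))\subseteq B(c,(\alpha+1)r)$, so $(c,S)$ is an $\alpha$-violation. For (b), note that $S\subseteq B(c,r_0)$ and $B(c,(\gamma-1)r_0)\subseteq B(S,\gamma r_0)$.
\end{proof}

\paragraph{From tests to approximations.}
Let $\Delta\ge1$ be an upper bound on all distances that is polynomial in $s$. Let $\cR$ consist of $0$ and the powers $1,1+\eps,(1+\eps)^2,\dots$, up to the first that is at least $3\Delta$. Then $|\cR|=O(\log s)$, and every $r_0\in\{0\}\cup[1,3\Delta]$ has some $r\in\cR$ with $r_0\le r\le(1+\eps)r_0$.

Let $\gamma$ stand for $\gamma(X)$ or for one of the values $\gamma(c)$. A \emph{test with loss $F$} takes a parameter $\alpha\ge1$. It raises a flag only if $\gamma>\alpha$, and it does raise one if $\gamma>F\alpha$.

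\begin{lemma}\label{lem:wrap}
Running a test with loss $F$ for every $\alpha\in\cR\setminus\{0\}$ yields a $(1+\eps)F$-approximation of $\gamma$.
\end{lemma}

\begin{proof}
Suppose every run raises a flag. Then there is a $\Delta$-violation $(c,S)$. It has $r(c,S)=0$, since otherwise all $k$ centers would be counted. So it is a violation for every factor, and $\gamma=\infty$.

Otherwise, let $\alpha$ be the smallest parameter with no flag, and return $F\alpha\ge\gamma$. Either $\alpha=1$ or $\gamma>\alpha/(1+\eps)$. In both cases $F\alpha\le(1+\eps)F\gamma$.
\end{proof}

\paragraph{Graph tools.}
Let $Z$ be a set of at most $s$ objects located at vertices, and let $z(v,r)=|Z\cap B(v,r)|$. Given an order on $Z$, let $\first_Z(v,r)$ be the first element of $Z\cap B(v,r)$, or $\bot$ if this set is empty. We use two known tools.

\begin{fact}[Neighborhood sketches \citep{cohen1997}]\label{fact:sketch}
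Order $Z$ uniformly at random. With high probability, after $\tO(s)$ time of randomized preprocessing, the following can be returned in time $\tO(1)$ for all $v$ and $r$: the value $\first_Z(v,r)$, and an estimate $\hat z(v,r)$ with $z(v,r)\le\hat z(v,r)\le2z(v,r)$.
\end{fact}

\begin{fact}[Nearest objects, e.g., \citep{harpeled2016}]\label{fact:near}
The $h$ elements of $Z$ nearest to each vertex, together with their distances, can be computed in total time $\tO(hs)$.
\end{fact}

To \emph{search} $B(C,r)$ means to run Dijkstra's algorithm from all of $C$ and stop at distance $r$. With multiplicities stored at the vertices, this yields $|Z\cap B(C,r)|$ in time $\tO\bigl(|C|+\sum_{v\in V\cap B(C,r)}(1+\deg v)\bigr)$.

\section{The Hardness of Beating Factor Three}

We begin with a limit on what fast audits can guarantee. In the \textsc{Orthogonal Vectors} problem, we are given sets $P,Q\subseteq\{0,1\}^D$ of $t$ vectors each. We must decide whether some $u\in P$ and $w\in Q$ have no common $1$-coordinate. The \emph{Orthogonal Vectors conjecture} states that for every $\delta>0$ there is a constant $K$ such that no randomized algorithm solves the case $D=\lceil K\log t\rceil$ in time $O(t^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis (SETH) \citep{williams2005}.

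\begin{theorem}\label{thm:hard}
Under the Orthogonal Vectors conjecture, for every $\delta>0$, no randomized algorithm distinguishes $\gamma(X)=1$ from $\gamma(X)=3$ in time $O(s^{2-\delta})$.
\end{theorem}

As in the hardness proofs of \citep{he2026}, the metric encodes an approval profile. Here the profile has very few distinct ballots, which keeps the graph sparse.

\begin{proof}
Extend each $u\in P$ by its bitwise complement, and each $w\in Q$ by $D$ zeros. This preserves orthogonality. There are now $2D$ coordinates, and every $u\in P$ has exactly $D$ ones.

For each coordinate $j$, create a vertex $v_j$ holding $t$ agents. Create the following candidates, each at its own vertex. Join every candidate to every $v_j$ by an edge, of length $3$ unless stated otherwise.
\begin{itemize}
\item For each $u\in P$, an anchor $c_u$, whose edge to $v_j$ has length $1$ if $u_j=1$.
\item For each $w\in Q$, a center $x_w$, whose edge to $v_j$ has length $1$ if $w_j=1$.
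\item $(D-1)t$ \emph{universal} centers, all of whose edges have length $1$.
\item $Dt$ further centers.
\end{itemize}
Then $n=k=2Dt$, $q=1$, and $s=O(D^2t)$. An indirect path from an agent to a candidate has at least three edges, so their distance is the length of the direct edge. In particular, all centers are within distance $3$ of all agents. Hence $\gamma(X)\le3$, and every violation $(c_u,S)$ has $r(c_u,S)=1$.

Suppose $u$ and $w$ are orthogonal. Let $S$ consist of the $Dt$ agents at distance $1$ from $c_u$. The centers at distance less than $3$ from $S$ are the universal ones and at most $t-1$ others, since $x_w$ is not among them. This is fewer than $Dt$, so $\gamma(X)=3$.

Suppose there is no orthogonal pair, and let $r(c_u,S)=1$. If $S$ misses one of the $D$ vertices $v_j$ with $u_j=1$, then $|S|\le(D-1)t$, and the universal centers suffice. Otherwise, every $x_w$ is also within distance $1$ of $S$, so $S$ has $Dt\ge|S|$ centers within this distance. Hence $\gamma(X)=1$.

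For $D=O(\log t)$, a running time of $O(s^{2-\delta})$ is $O(t^{2-\delta/2})$, which contradicts the conjecture.
\end{proof}

\section{Near-Linear Verification via Merged Coalitions}

This section proves our main result.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$, there is a randomized algorithm that runs in time $\tO(s)$ and, with high probability, returns an $(11+\eps)$-approximation of $\gamma(c)$ for every anchor $c$. In particular, it returns an $(11+\eps)$-approximation of $\gamma(X)$.
\end{theorem}

Section~\ref{sec:overlap} shows that slowly growing balls can be merged into groups with little overlap. Section~\ref{sec:algorithm} builds the audit on this, and Section~\ref{sec:euclid} treats Euclidean data.

\subsection{Merging Balls That Grow Slowly}\label{sec:overlap}

We label a ball by its first element in a random order, and merge balls with the same label. The cost of searching all merged sets depends on how many of them contain a given vertex.

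\begin{lemma}[Overlap]\label{lem:overlap}
Order $Z$ uniformly at random. With high probability, the following holds simultaneously for all $\rho,\rho'\ge0$ and $v\in V$. Let $C$ be any set of vertices $c\in B(v,\rho')$ that satisfy
\[
0<z(c,\rho+2\rho')\le16\,z(c,\rho).
\]
Then $\first_Z(c,\rho)$ takes only $O(\log s)$ distinct values on $C$.
\end{lemma}

\begin{proof}
There are at most $|V|^2$ distinct sets of the form $Z\cap B(u,r)$. Consider two of them, $Z_1\subseteq Z_2$, with $|Z_1|\ge|Z_2|/16>0$. The probability that the first $\lambda$ elements of $Z_2$ all avoid $Z_1$ is at most $(15/16)^\lambda$. Take a union bound with a suitable $\lambda=O(\log s)$. With high probability, for every such pair, the first element of $Z_1$ is among the first $\lambda$ elements of $Z_2$.

Assume this event. Choose $c_0\in C$ to minimize $z(c_0,\rho)$, and let $Z_2=Z\cap B(c_0,\rho+2\rho')$. Every $c\in C$ has $d(c,c_0)\le2\rho'$, so $Z_1=Z\cap B(c,\rho)$ is a subset of $Z_2$. Moreover, $|Z_1|\ge z(c_0,\rho)\ge|Z_2|/16$. Hence $\first_Z(c,\rho)$ is among the first $\lambda$ elements of $Z_2$.
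\end{proof}

A first application illustrates the method. It converts the error that a sketch makes in the count into an error in the radius.

\begin{proposition}\label{prop:count}
Given $Z$ and $r\ge0$, one can compute in time $\tO(s)$ integers $\tau(v)$ such that, with high probability, $z(v,r)\le\tau(v)\le z(v,3r)$ for all $v\in V$.
\end{proposition}

\begin{proof}
If $\hat z(v,3r)\ge2\hat z(v,r)$, then $\tau(v)=\lfloor\hat z(v,r)\rfloor$ is a valid answer. Every other vertex satisfies $0<z(v,3r)<4z(v,r)$. Partition these vertices into classes according to $\first_Z(v,r)$. For each class $C$, search $B(C,r)$, and set $\tau(v)=|Z\cap B(C,r)|$ for all $v\in C$.

Any two vertices of $C$ are within distance $2r$, so $B(v,r)\subseteq B(C,r)\subseteq B(v,3r)$ for $v\in C$. By Lemma~\ref{lem:overlap} with $\rho=\rho'=r$, each vertex is reached by $O(\log s)$ searches.
\end{proof}

\begin{remark}
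Under SETH, the constant $3$ in Proposition~\ref{prop:count} is optimal for near-linear time. Backurs et al.\ \citep{backurs2021} consider the largest distance between two given vertex sets $V_1,V_2$ of a sparse unweighted graph. For each integer $j\ge2$, they show that distinguishing a value of at most $j$ from one of at least $3j-2$ requires time $s^{1+1/(j-1)-o(1)}$. With any constant below $3-2/j$ in place of $3$, we could distinguish these cases by taking $Z=V_2$ and $r=j$, and checking whether $\tau(v)=|V_2|$ for all $v\in V_1$.
\end{remark}

\subsection{The Audit}\label{sec:algorithm}

Algorithm~\ref{alg:main} applies this method to agents and centers together. We set up Fact~\ref{fact:sketch} for $Z=N$ and for $Z=X$, and put $\hat y=q(\hat x+1)$, so that $y\le\hat y\le2y$. We also compute the seven nearest centers of each vertex (all centers, if $k<7$). Below we assume that Fact~\ref{fact:sketch} and Lemma~\ref{lem:overlap} succeed for both $N$ and $X$.

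At each radius, the estimates flag the anchors that are clearly underrepresented and dismiss those that clearly have enough centers. We call the remaining anchors \emph{tight}. Each tight anchor is then judged by comparing two exact counts.

\begin{algorithm}[h]
\caption{Testing all anchors at parameter $\alpha\ge1$}\label{alg:main}
$R\gets7\alpha+3$\;
\ForEach{$r\in\cR$}{
  $T\gets\varnothing$\;
  \ForEach{anchor $c$}{
    \uIf{$\hat a(c,r)\ge2\hat y(c,(\alpha+1)r)$ \textup{or} $\hat a(c,3r)\ge2\hat y(c,Rr)$}{
      flag $c$\label{line:rough}\;
    }
    \ElseIf{$\hat y(c,Rr)\le2\hat a(c,r)$}{
      add $c$ to the set $T$ of tight anchors\;
      $f(c)\gets\first_N(c,r)$ and $g(c)\gets\first_X(c,(\alpha+1)r)$\;
    }
  }
  \ForEach{class $C$ of anchors in $T$ with the same pair $(f,g)$}{
    search $B(C,r)$, and set $u(c)\gets|N\cap B(C,r)|$ for all $c\in C$\label{line:agents}\;
  }
  \ForEach{class $C'$ of anchors in $T$ with the same value $g\ne\bot$}{
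    search $B(C',(3\alpha+1)r)$, and set $t(c)\gets|X\cap B(C',(3\alpha+1)r)|$ for all $c\in C'$\label{line:centers}\;
  }
  set $t(c)\gets x(c,Rr)$ for all $c\in T$ with $g(c)=\bot$\label{line:few}\;
  flag every $c\in T$ with $u(c)\ge q\,(t(c)+1)$\label{line:exact}\;
}
\end{algorithm}

\begin{lemma}\label{lem:correct}
If Algorithm~\ref{alg:main} flags an anchor $c$, then $\gamma(c)>\alpha$. If $\gamma(c)>(1+\eps)(7\alpha+4)$, then it flags $c$.
\end{lemma}

\begin{proof}
We first describe the two counts. Fix $r$ and a tight anchor $c$. Let $C$ be its class in line~\ref{line:agents}, and let $U=N\cap B(C,r)$, so that $u(c)=|U|$. Every anchor in $C$ is within distance $r$ of the agent $f(c)$. Therefore
\begin{equation}\label{eq:U}
N\cap B(c,r)\ \subseteq\ U\ \subseteq\ B(c,3r).
\end{equation}
We claim that
\begin{equation}\label{eq:t}
|X\cap B(U,3\alpha r)|\ \le\ t(c)\ \le\ x(c,Rr).
\end{equation}
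If $g(c)=\bot$, this follows from \eqref{eq:U} and $3\alpha+3\le R$. Otherwise, let $C'\supseteq C$ be the class of $c$ in line~\ref{line:centers}. The first inequality holds because $B(U,3\alpha r)\subseteq B(C',(3\alpha+1)r)$. For the second, every anchor in $C'$ is within distance $(\alpha+1)r$ of $g(c)$, and hence within $2(\alpha+1)r$ of $c$. Thus $B(C',(3\alpha+1)r)\subseteq B(c,(5\alpha+3)r)\subseteq B(c,Rr)$.

Now suppose that $c$ is flagged. If this happens in line~\ref{line:rough}, then
\[
a(c,r)\ge y(c,(\alpha+1)r)\qquad\text{or}\qquad a(c,3r)\ge y(c,Rr)\ge y(c,(\alpha+1)\cdot3r),
\]
and Lemma~\ref{lem:ball}(a) gives $\gamma(c)>\alpha$. If it happens in line~\ref{line:exact}, then $r(c,U)\le3r$ by \eqref{eq:U}, and $(c,U)$ is an $\alpha$-violation by \eqref{eq:t}.

Conversely, let $\gamma=(1+\eps)(R+1)$, and suppose that $(c,S)$ is a $\gamma$-violation. Let $r_0=r(c,S)$, and choose $r\in\cR$ with $r_0\le r\le(1+\eps)r_0$. Then $Rr\le(\gamma-1)r_0$, so Lemma~\ref{lem:ball}(b) gives $a(c,r)\ge y(c,Rr)$. It follows that $\hat y(c,Rr)\le2\hat a(c,r)$. Hence, at this radius, $c$ is either flagged in line~\ref{line:rough} or tight. If it is tight, then \eqref{eq:U} and \eqref{eq:t} give
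\[
u(c)\ \ge\ a(c,r)\ \ge\ q\,(x(c,Rr)+1)\ \ge\ q\,(t(c)+1),
\]
so $c$ is flagged in line~\ref{line:exact}.
\end{proof}

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:main} runs in time $\tO(s)$.
\end{lemma}

\begin{proof}
Fix one of the $O(\log s)$ radii $r$. Finding $T$, its labels, and its classes takes time $\tO(m)$. Every tight anchor $c$ satisfies
\begin{align}
a(c,3r)&\le\hat a(c,3r)<2\hat y(c,Rr)\le4\hat a(c,r)\le8a(c,r),\label{eq:slowa}\\
y(c,Rr)&\le\hat y(c,Rr)\le2\hat a(c,r)<4\hat y(c,(\alpha+1)r)\le8y(c,(\alpha+1)r).\label{eq:slowx}
\end{align}
In particular $a(c,r)>0$, so $f(c)$ is indeed an agent.

If $g(c)=\bot$, then $x(c,(\alpha+1)r)=0$, and \eqref{eq:slowx} gives $x(c,Rr)\le6$. So the value in line~\ref{line:few} can be read from the list of centers nearest to $c$.

If $g(c)\ne\bot$, then \eqref{eq:slowx} gives $0<x(c,Rr)\le16x(c,(\alpha+1)r)$. Apply Lemma~\ref{lem:overlap} to $Z=X$ with $\rho=(\alpha+1)r$ and $\rho'=(3\alpha+1)r$, noting that $\rho+2\rho'=Rr$. It shows that the tight anchors within distance $(3\alpha+1)r$ of any vertex have $O(\log s)$ distinct values of $g$. Hence each vertex is reached by $O(\log s)$ of the searches in line~\ref{line:centers}.

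By \eqref{eq:slowa}, Lemma~\ref{lem:overlap} also applies to $Z=N$ with $\rho=\rho'=r$. So the tight anchors within distance $r$ of any vertex have $O(\log s)$ distinct values of $f$, and therefore $O(\log^2s)$ distinct pairs $(f,g)$. Hence each vertex is reached by $O(\log^2s)$ of the searches in line~\ref{line:agents}. Summing the degrees of the vertices reached gives a total cost of $\tO(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $7\alpha+4\le11\alpha$, Lemma~\ref{lem:correct} shows that Algorithm~\ref{alg:main} is a test with loss $11(1+\eps)$ for all the values $\gamma(c)$ at once. Apply Lemmas~\ref{lem:wrap} and~\ref{lem:time}, and rescale $\eps$. We stop the algorithm if it exceeds its time bound, which happens only if one of the assumed events fails.
\end{proof}

The proof of Lemma~\ref{lem:correct} also identifies a violating coalition for each flag. It is $N\cap B(c,r)$, $N\cap B(c,3r)$, or $U$. Anyone can confirm such a violation deterministically with two runs of Dijkstra's algorithm.

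\subsection{Euclidean Data}\label{sec:euclid}

Suppose now that the agents and candidates are points of $\mathbb R^p$ under the Euclidean distance. Their \emph{aspect ratio} is the largest distance between them divided by the smallest nonzero one. We can replace the points by a sparse spanner and apply Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:euclid}
Suppose the aspect ratio is polynomial in $n+m$. For every fixed $\delta\in(0,1)$, an $O(1/\delta)$-approximation of every $\gamma(c)$ can be computed, with high probability, in time $O(p(n+m)^{1+\delta})$.
\end{corollary}

In fixed dimension, an elementary grid argument gives a better factor.

\begin{proposition}\label{prop:grid}
Suppose the aspect ratio is polynomial in $n+m$. For fixed $p$ and $\eps$, a $(1+\eps)$-approximation of every $\gamma(c)$ can be computed deterministically in time $\tO(n+m)$.
\end{proposition}

Both proofs are in Appendix~\ref{app:euclid}.

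\section{Approaching Factor Three in Subquadratic Time}\label{sec:three}

We return to graphs and show that the constant in Theorem~\ref{thm:hard} is best possible.

\begin{theorem}\label{thm:three}
For all fixed $\eps,\delta>0$, a $(3+\eps)$-approximation of $\gamma(X)$ can be computed, with high probability, in time $O(s^{1+\delta}\min\{k,\sqrt n\})$.
\end{theorem}

Small coalitions can be checked from short lists of nearest neighbors. A large coalition is likely to contain a sampled agent, and the anchor nearest to that agent can stand in for the original one. At this anchor we examine all coalitions at once by a minimum cut, as in \citep{springham2026}. The number of nearby agent--center pairs may be quadratic, so we represent these pairs by paths in a small network. The following lemma is a standard use of hopsets, and is proved in Appendix~\ref{app:network}.

\begin{lemma}\label{lem:network}
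Given $L\ge0$, one can construct in time $\tO(s^{1+\delta})$ a directed graph $H_L$ with nodes $v^{\mathrm{in}}$ and $v^{\mathrm{out}}$ for each $v\in V$, such that with high probability, for all $u,v\in V$,
\[
d(u,v)\le L\quad\Longrightarrow\quad u^{\mathrm{in}}\text{ reaches }v^{\mathrm{out}}\quad\Longrightarrow\quad d(u,v)\le(1+2\eps)L.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
We may assume that there is an anchor. We give a test for $\gamma(X)$ with loss $F=3(1+\eps)(1+2\eps)$. It has two parts, and it raises a flag if either part does. Fix $\alpha\ge1$, and let $h=\max\{q,\sqrt n\}$, so that $n/h=\min\{k,\sqrt n\}$.

\medskip\noindent\emph{Coalitions with fewer than $h$ agents.}
If $h=q$, no such coalition belongs to a violation, and we skip this part. Otherwise, $h=\sqrt n=\min\{k,\sqrt n\}$. Use Fact~\ref{fact:near} to list the $\lceil h\rceil$ nearest agents and the $\lceil h\rceil$ nearest centers of every anchor. For each anchor $c$ and each positive integer $j<h$, let $r_j$ be the distance from $c$ to its $j$-th nearest agent. Raise a flag if
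\[
x(c,(\alpha+1)r_j)<\lfloor j/q\rfloor .
\]
The lists suffice to decide this because $q\ge1$. The total time is $\tO(hs)$.

A flag means that $a(c,r_j)\ge j\ge y(c,(\alpha+1)r_j)$, so $\gamma(X)>\alpha$ by Lemma~\ref{lem:ball}(a). Conversely, let $(c,S)$ be an $F\alpha$-violation with $j=|S|<h$. We have $r_j\le r(c,S)$ and $\alpha+1\le F\alpha-1$. Lemma~\ref{lem:ball}(b) therefore gives $j\ge y(c,(\alpha+1)r_j)$, and a flag is raised.

\medskip\noindent\emph{Coalitions with at least $h$ agents.}
Sample $\Theta((n/h)\log s)$ agents independently and uniformly. For each sampled agent $i$, let $c_i$ be an anchor nearest to $i$. For each $r\in\cR$, let $P=N\cap B(c_i,r)$, and extend $H_{\alpha r}$ to a flow network as follows.
\begin{itemize}
\item For each agent in $P$, located at a vertex $v$, add a node with an arc of capacity $k$ from the source and an arc to $v^{\mathrm{in}}$.
\item For each center, located at a vertex $v$, add a node with an arc from $v^{\mathrm{out}}$ and an arc of capacity $n$ to the sink.
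\end{itemize}
All other arcs have capacity $kn+1$, so no minimum cut contains them. For $S'\subseteq P$, let $\Gamma(S')$ be the set of centers reachable from $S'$. The minimum cut has value
\[
\min_{S'\subseteq P}\ \bigl(k\,|P\setminus S'|+n\,|\Gamma(S')|\bigr).
\]
Raise a flag if this value is at most $k|P|-n$. This happens exactly when some $S'\subseteq P$ has $|S'|\ge q(|\Gamma(S')|+1)$. Since $\Gamma(S')\supseteq X\cap B(S',\alpha r)$ and $r(c_i,S')\le r$, the pair $(c_i,S')$ is then an $\alpha$-violation.

Conversely, fix an $F\alpha$-violation $(c,S)$ with $|S|\ge h$, and let $r_0=r(c,S)$. With high probability, some $i\in S$ is sampled. Then $d(i,c_i)\le d(i,c)\le r_0$, so $S\subseteq B(c_i,3r_0)$. Choose $r\in\cR$ with $3r_0\le r\le3(1+\eps)r_0$. For this radius, $S\subseteq P$ and
\[
\Gamma(S)\ \subseteq\ X\cap B(S,(1+2\eps)\alpha r)\ \subseteq\ X\cap B(S,F\alpha r_0).
\]
Thus $|S|\ge q(|\Gamma(S)|+1)$, and a flag is raised.

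\medskip
A minimum cut in a network with $b$ arcs and polynomially bounded integer capacities can be computed in time $b^{1+o(1)}$, with high probability \citep{chen2025}. We compute $\tO(n/h)$ cuts, each with $b=\tO(s^{1+\delta})$. The theorem follows from Lemma~\ref{lem:wrap} after rescaling $\eps$ and $\delta$.
\end{proof}

\section{Discussion}

\paragraph{The cost of an audit.}
On graphs, the proportionality of a clustering can be measured within a constant factor in about the time needed to read the input, however many centers there are. No group's entitlement has to be reduced for this. The reason is that exact counts are needed only where balls grow slowly, and in those places one search can serve many anchors.

\paragraph{Limitations and future directions.}
Theorems~\ref{thm:hard} and~\ref{thm:three} place the threshold for subquadratic audits at $3$, but do not cover the factor $3$ itself. We have not determined the threshold for near-linear audits. Under the Orthogonal Vectors conjecture, it lies between $3$ and $11$. Our graph algorithms are randomized, and we do not know whether they can be derandomized at similar cost.

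We have not run experiments. Algorithm~\ref{alg:main} needs only sketches and Dijkstra's algorithm, so it is a natural one to implement. Theorem~\ref{thm:three} relies on flow algorithms that are currently of mainly theoretical interest.

\begin{thebibliography}{99}
\small

\bibitem{aingworth1999} D.~Aingworth, C.~Chekuri, P.~Indyk, and R.~Motwani. Fast estimation of diameter and shortest paths (without matrix multiplication). \emph{SIAM J. Comput.}, 28(4), 1999.

\bibitem{arya2000} S.~Arya and D.~M. Mount. Approximate range searching. \emph{Comput. Geom.}, 17, 2000.

\bibitem{awerbuch1990} B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.

\bibitem{aziz2024} H.~Aziz, B.~E. Lee, S.~Morota Chu, and J.~Vollen. Proportionally representative clustering. In \emph{WINE}, 2024.

\bibitem{backurs2021} A.~Backurs, L.~Roditty, G.~Segal, V.~Vassilevska Williams, and N.~Wein. Toward tight approximation bounds for graph diameter and eccentricities. \emph{SIAM J. Comput.}, 50(4), 2021.

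\bibitem{brill2023} M.~Brill and J.~Peters. Robust and verifiable proportionality axioms for multiwinner voting. In \emph{EC}, 2023.

\bibitem{broder1997} A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem{chen2025} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. \emph{J. ACM}, 72(3), 2025.

\bibitem{chen2019} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019.

\bibitem{cohen1997} E.~Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.}, 55(3), 1997.

\bibitem{cohen2000} E.~Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. \emph{J. ACM}, 47(1), 2000.

\bibitem{ebadian2025} S.~Ebadian and E.~Micha. Boosting sortition via proportional representation. In \emph{AAMAS}, 2025.

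\bibitem{harpeled2016} S.~Har-Peled. Computing the $k$ nearest-neighbors for all vertices via Dijkstra. arXiv preprint, 2016.

\bibitem{harpeled2013} S.~Har-Peled, P.~Indyk, and A.~Sidiropoulos. Euclidean spanners in high dimensions. In \emph{SODA}, 2013.

\bibitem{he2026} Y.~He, J.~Vollen, and E.~Elkind. Check, please: Verifiably fair clustering. arXiv:2605.12317, 2026.

\bibitem{kellerhals2024} L.~Kellerhals and J.~Peters. Proportional fairness in clustering: A social choice perspective. In \emph{NeurIPS}, 2024.

\bibitem{roditty2013} L.~Roditty and V.~Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. In \emph{STOC}, 2013.

\bibitem{springham2026} D.~Springham. Faster verification of PJR$^+$ via mincuts. arXiv:2609.20579, 2026.

\bibitem{thorup2005} M.~Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \emph{SIAM J. Comput.}, 34(2), 2005.

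\bibitem{williams2005} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theor. Comput. Sci.}, 348, 2005.

\end{thebibliography}

\appendix

\section{Proofs for Euclidean Data}\label{app:euclid}

Scale the points so that all nonzero distances lie in $[1,\Delta]$, where $\Delta$ is polynomial in $n+m$. Lemma~\ref{lem:wrap} then applies with the same proof.

\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
We use the spanner of Har-Peled, Indyk, and Sidiropoulos \citep{harpeled2013}. For fixed $b>1$ and $\nu$ points in $\mathbb R^p$ with polynomial aspect ratio, their randomized construction takes time $p\,\nu^{1+1/b^2+o(1)}$. It returns a graph on the points with $\nu^{1+1/b^2+o(1)}$ edges and, with high probability, stretch $O(b)$.

Apply it to the distinct locations with $b=\sqrt{2/\delta}$, and round all edge lengths up to integers. The resulting distance $d'$ satisfies $d\le d'\le\sigma d$ for some $\sigma=O(\delta^{-1/2})$.

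Let $r'(c,S)$ and $\gamma'(c)$ be defined using $d'$. A center within distance $\gamma\,r(c,S)$ of $S$ under $d$ is within distance $\sigma\gamma\,r'(c,S)$ of $S$ under $d'$. The same holds with the two metrics exchanged. Hence $\gamma'(c)\le\sigma\gamma(c)$ and $\gamma(c)\le\sigma\gamma'(c)$. Theorem~\ref{thm:main} gives a $12$-approximation of $\gamma'(c)$. Multiplying it by $\sigma$ gives a $12\sigma^2$-approximation of $\gamma(c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
We give a test with loss $F=(1+\eps)(1+3\eps)$ for all anchors. Violations of radius $0$ are found by counting the agents and centers located at each anchor.

Fix $\alpha\ge1$ and $r\in\cR\setminus\{0\}$. Bucket the agents into grid cubes of diameter $\eps r$, and the centers into grid cubes of diameter $\eps\alpha r$. For an anchor $c$, consider every family $\mathcal S$ of agent cubes that meet $B(c,r)$. Let $S$ be the set of agents in these cubes. Let $Y$ be the set of centers whose cubes are within distance $(1+\eps)\alpha r$ of a cube in $\mathcal S$. Flag $c$ if $|S|\ge q(|Y|+1)$. For fixed $p$ and $\eps$, each anchor involves $O(1)$ cubes and $O(1)$ families, so the total time is $\tO(n+m)$.

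We have $r(c,S)\le(1+\eps)r$ and $Y\supseteq X\cap B(S,(1+\eps)\alpha r)$, so a flag exhibits an $\alpha$-violation. Conversely, let $(c,S_0)$ be an $F\alpha$-violation with $r_0=r(c,S_0)>0$. Choose $r\in\cR$ with $r_0\le r\le(1+\eps)r_0$, and let $\mathcal S$ be the family of cubes that contain an agent of $S_0$. Then $S\supseteq S_0$, and every center in $Y$ is within distance $(1+3\eps)\alpha r\le F\alpha r_0$ of $S_0$. So $c$ is flagged. Apply Lemma~\ref{lem:wrap} and rescale $\eps$.
\end{proof}

\section{Proof of Lemma~\ref{lem:network}}\label{app:network}

\begin{proof}
For $L=0$, take only the arcs $v^{\mathrm{in}}\to v^{\mathrm{out}}$. Now let $L>0$.

Cohen's hopset construction \citep{cohen2000} takes randomized time $\tO(s^{1+\delta})$ and adds $\tO(s^{1+\delta})$ weighted edges to $G$ without decreasing any distance. With high probability, any two vertices $u,v$ are then joined by a path of length at most $(1+\eps)d(u,v)$ with at most $\beta$ edges, where $\beta$ is polylogarithmic in $s$.

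Let $\eta=\eps L/\beta$ and $J=\lfloor(1+2\eps)L/\eta\rfloor=\tO(1)$. Create nodes $(v,j)$ for $v\in V$ and $0\le j\le J$, with arcs $(v,j)\to(v,j+1)$. For each edge $uv$ of length $w$ in the augmented graph, taken in both directions, add the arcs $(u,j)\to(v,j+\lceil w/\eta\rceil)$ whenever both nodes exist. Set $v^{\mathrm{in}}=(v,0)$ and $v^{\mathrm{out}}=(v,J)$.

Suppose $d(u,v)\le L$. Along the path provided by the hopset, the integers $\lceil w/\eta\rceil$ sum to at most $(1+\eps)L/\eta+\beta=(1+2\eps)L/\eta$, and hence to at most $J$. So $u^{\mathrm{in}}$ reaches $v^{\mathrm{out}}$. Conversely, a path from $u^{\mathrm{in}}$ to $v^{\mathrm{out}}$ gives a walk from $u$ to $v$ in the augmented graph of length at most $J\eta\le(1+2\eps)L$.
\end{proof}

\end{document}
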